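\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Beyond Absolute Pessimism: From Imitation to Offline\\ Reinforcement Learning under General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

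\begin{document}
\maketitle

\begin{abstract}
We study how offline reinforcement learning (RL) with general function approximation benefits from data that is nearly on-policy. Standard guarantees scale as $\sqrt{C/N}$, where $C\ge1$ is the coverage coefficient of the comparator and $N$ is the sample size, so they miss the $1/N$ rate of imitation learning at $C=1$. \citet{rashidinejad} asked for a single learner that is optimal for every $C$, and gave one for tabular contextual bandits. We settle this question for Markov decision processes with general value and policy classes. Under realizability and Bellman completeness, the minimax suboptimality is, up to universal constants, the smaller of $\Vmax$ and $\frac{\Vmax}{1-\gamma}\bigl(\sqrt{(C-1)L/N}+L/N\bigr)$, where $L$ is the log-cardinality of the classes. Without completeness, the square root is replaced by $C-1$. One algorithm attains both rates against all comparators in the class at once, including stochastic and suboptimal ones, without knowing $C$ or the data distribution. As a consequence, it performs as well as a behavior policy in the class up to an error of order $1/N$, where previous guarantees give $1/\sqrt N$.
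\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) and imitation learning both turn logged decisions into a policy, but their theories describe different kinds of data. When a deterministic expert produced the data, cloning its actions has error of order $1/N$ \citep{rajaraman}. When the data only covers a good policy, pessimistic value estimation has error of order $1/\sqrt N$. Many datasets lie in between, for instance expert demonstrations mixed with a small share of unrelated transitions. \citet{rashidinejad} proposed to locate a dataset on this spectrum by its single-policy coverage coefficient $C\ge1$, and asked whether one algorithm can be optimal for all $C$ without knowing it (their Question~2). They proved that for tabular contextual bandits the rate depends on $C-1$. For Markov decision processes (MDPs), they left the range $1+1/N<C<1.1$ open.

With function approximation the gap is wider. The standard method is Bellman-consistent pessimism \citep{xie}. It builds a set $\cF_\pi$ of plausible value functions for each policy $\pi$ and returns
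\begin{equation}\label{eq:bcp}
\arg\max_{\pi\in\Pi}\ \min_{f\in\cF_\pi}\ \EE_{s\sim d_0}[f(s,\pi)].
\end{equation}
Its guarantee is of order $\frac{\Vmax}{1-\gamma}\sqrt{CL/N}$, where $L$ is the log-cardinality of the value and policy classes. This leaves two things unexplained. The bound does not improve as $C$ approaches $1$, and we will see that the fault lies with the rule itself. Moreover, methods designed never to fall behind the behavior policy \citep{cheng,zhu} promise this only up to an error of order $1/\sqrt N$.

We determine the optimal rate for every $C\ge1$. The paper makes three contributions.

\begin{itemize}[leftmargin=*]
\item \textbf{A residual correction for pessimism.} In Section~\ref{sec:pess}, we show that Eq.~\eqref{eq:bcp} loses order $1/\sqrt N$ on pure expert data for every valid choice of the sets $\cF_\pi$. We then subtract the average temporal-difference (TD) error from the objective, which replaces $C$ by $C-1$ in the error due to distribution shift.

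\item \textbf{Masking: a hardness result.} In Section~\ref{sec:hard}, we construct instances in which off-path data cancels the information in on-path data. They give lower bounds for every $C$, $N$ and $\gamma\ge1/2$, with and without Bellman completeness.

\item \textbf{An adaptive learner with matching guarantees.} In Section~\ref{sec:alg}, we give one algorithm that matches both lower bounds up to universal constants. With completeness and without it, the minimax rates are respectively
\[
\Vmax\min\Bigl\{1,\ \frac{\sqrt{(C-1)L/N}+L/N}{1-\gamma}\Bigr\}
\qquad\text{and}\qquad
\Vmax\min\Bigl\{1,\ \frac{(C-1)+L/N}{1-\gamma}\Bigr\}.
\]
The analysis shows that the value estimates of all nearly on-policy candidates share almost the same sampling noise. Its main tool is a weighted energy inequality that loses no factor of the horizon.
\end{itemize}

\section{Preliminary}\label{sec:prelim}

\paragraph{Markov Decision Processes.}
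We work with a discounted MDP with finite but arbitrarily large state and action spaces $\cS$ and $\cA$, a discount factor $\gamma\in[0,1)$, and a known initial distribution $d_0$. Put $H=1/(1-\gamma)$. Rewards may be random and lie in $[0,1-\gamma]$, so that all values lie in $[0,1]$. For rewards in $[0,R_{\max}]$, multiply every suboptimality bound by $\Vmax=R_{\max}/(1-\gamma)$.

For a stationary policy $\pi$, let $J(\pi)$ be its expected discounted return, $Q^\pi$ its action-value function, and $d^\pi$ its normalized discounted state-action occupancy. We write $f(s,\pi)=\EE_{a\sim\pi(\cdot|s)}[f(s,a)]$ and $J_f(\pi)=\EE_{s\sim d_0}[f(s,\pi)]$. The Bellman operator is $(\cT^\pi f)(s,a)=\EE[r+\gamma f(s',\pi)\mid s,a]$. The TD error and the Bellman residual of a pair $(\pi,f)$ are
\[
\xi_{\pi,f}=f(s,a)-r-\gamma f(s',\pi),\qquad e_{\pi,f}=f-\cT^\pi f=\EE[\xi_{\pi,f}\mid s,a].
\]

\paragraph{Offline RL.}
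The learner receives $N$ i.i.d.\ transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. The distribution $\mu$ is unknown and need not be the occupancy of any policy. The learner also has a finite policy class $\Pi$ and finite classes $\cF\subseteq\cG$ of functions $\cS\times\cA\to[0,1]$.

\begin{assumption}[Realizability]\label{ass:real}
$Q^\pi\in\cF$ for every $\pi\in\Pi$.
\end{assumption}

The class $\cG$ models Bellman backups, as in \citet{chen}, and $\cG=\cF$ is allowed. The \emph{completeness error} of a policy is
\[
\beta_\pi=\max_{f\in\cF}\min_{f'\in\cG}\|f'-\cT^\pi f\|_\mu .
\]
\emph{Bellman completeness} means that $\cT^\pi\cF\subseteq\cG$ for all $\pi\in\Pi$, which gives $\beta_\pi=0$. We measure the shift between the data and a comparator $\pi$ in three ways:
\[
C_\pi=\max_{s,a}\frac{d^\pi(s,a)}{\mu(s,a)},\qquad
\chi_\pi^2=\sum_{s,a}\frac{(d^\pi(s,a)-\mu(s,a))^2}{\mu(s,a)},\qquad
h_\pi=D(d^\pi,\mu).
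\]
Here $D(p,q)=\|\sqrt p-\sqrt q\|_2$ is the Hellinger distance and $0/0=0$. A termwise comparison and the identity $\chi_\pi^2=\EE_{d^\pi}[d^\pi/\mu]-1$ give
\begin{equation}\label{eq:shifts}
h_\pi^2\le\chi_\pi^2\le C_\pi-1 .
\end{equation}
For example, if a fraction $\alpha$ of the data is arbitrary and the rest is drawn from $d^\pi$, then $C_\pi-1\le\alpha/(1-\alpha)$.

\paragraph{Math notation.}
For a distribution $\nu$ on $\cS\times\cA$, $\EE_\nu$ is the expectation over a transition with $(s,a)\sim\nu$, and $\|X\|_\nu^2=\EE_\nu[X^2]$. The sample average is $\hE$, and $\|X\|_N^2=\hE[X^2]$. The state marginal of $\nu$ is $\nu_\cS$, and $\nu_\cS\pi$ is the distribution $\nu_\cS(s)\pi(a|s)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

\section{Pessimism with a Residual Correction}\label{sec:pess}

The rule in Eq.~\eqref{eq:bcp} charges each policy for the whole uncertainty in its value. On expert data, this charge can make the learner abandon the expert.

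\begin{proposition}[Failure of Absolute Pessimism]\label{prop:fail}
For every $N$ there are classes with $|\Pi|=|\cF|=2$ and $\cG=\cF$, and a realizable, Bellman complete instance whose optimal policy has $C_{\pi^\star}=1$, such that the following holds. Suppose the sets $\cF_\pi\subseteq\cF$ are built so that, on every realizable instance, $Q^\pi\in\cF_\pi$ for all $\pi$ with probability at least $7/8$. Then Eq.~\eqref{eq:bcp} has suboptimality $1/(16\sqrt N)$ with probability at least $5/8$.
\end{proposition}

The proof is in Appendix~\ref{app:pess}. To repair the rule, we replace $J_f(\pi)$ by
\[
\widehat J(\pi,f)=J_f(\pi)-H\,\hE[\xi_{\pi,f}].
\]
This is the doubly robust estimator \citep{kallus,jianghuang} with all importance weights set to one. Since $J_f(\pi)-J(\pi)=H\,\EE_{d^\pi}[e_{\pi,f}]$ (Lemma~\ref{lem:flow}), its error splits as
\begin{equation}\label{eq:split}
\widehat J(\pi,f)-J(\pi)=
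\underbrace{H\,(\EE_{d^\pi}-\EE_\mu)[e_{\pi,f}]}_{\text{transfer error}}
+\underbrace{H\,(\EE_\mu-\hE)[\xi_{\pi,f}]}_{\text{sampling noise}} .
\end{equation}

\paragraph{The two terms.}
The transfer error is a signed expectation, and we control it through the mean-one density ratio $d^\pi/\mu$, as \citet{lzj} do for the actor error in their distributionally robust update. Only the centered ratio $d^\pi/\mu-1$ appears in Eq.~\eqref{eq:split}. By Cauchy--Schwarz, the transfer error is therefore at most $H\chi_\pi\|e_{\pi,f}\|_\mu$, which has the desired dependence on $C_\pi-1$.

The sampling noise is still of order $1/\sqrt N$. However, a term shared by all policies does not change which one is selected. Section~\ref{sec:alg} shows that, for nearly on-policy candidates, most of the noise is shared.

\section{Masking by Off-Path Data}\label{sec:hard}

We first establish what no learner can do. The following bounds hold even when the reward function is known and the comparator is deterministic and optimal. The learner may return any policy, inside or outside $\Pi$.

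\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\gamma\in[1/2,1)$, $C\ge1$, and let $k,N\ge1$ be integers. In each case below there are classes with $|\Pi|=|\cF|=2^k$ and $|\cG|\le4^k$, and a family of instances that satisfy Assumption~\ref{ass:real} and have an optimal policy $\pi^\star\in\Pi$ with $C_{\pi^\star}\le C$. Every learner, on some instance of the family, incurs the stated loss with probability at least $1/7$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With Bellman completeness: $J(\pi^\star)-J(\hat\pi)\gtrsim\min\bigl\{1,\ H\sqrt{(C-1)k/N}+Hk/N\bigr\}$.
\item Without Bellman completeness: $J(\pi^\star)-J(\hat\pi)\gtrsim\min\bigl\{1,\ H(C-1)+Hk/N\bigr\}$.
\end{enumerate}
\end{theorem}

\paragraph{The construction.}
Each action at an initial state leads into a hidden half of a large set of states. The agent stays there for a while and then exits, with a small bias that determines whether the action is good. The data also contains the other half of the set, which exits with the opposite bias, so the observed exits are uninformative. To keep the value class small, the two halves must have equal values. We arrange this through an extra transition from the off-path half. Under completeness, that transition reveals the answer only through a slightly biased coin. Without completeness, it reveals nothing. The hidden sets follow the planted-subset technique of \citet{foster22}. Appendix~\ref{app:hard} gives the proof.

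\paragraph{Implications.}
For $C\ge2$, the tabular rate is $\sqrt{H|\cS|C/N}$ up to logarithms in our normalization \citep{li24}. Part~(a) has an additional factor $\sqrt H$, so the tabular horizon dependence does not extend to value function approximation. Part~(b) shows that, without completeness, contamination causes an error that no sample size removes.

\section{Constructing an Adaptive Learner}\label{sec:alg}

Fix a failure probability $\delta\in(0,1)$ and set
\[
L=\log\frac{12\,|\Pi|^2|\cG|^2}{\delta},\qquad \eps=\sqrt{L/N}.
\]
Algorithm~\ref{alg:main} selects a reference pair $(\pi_0,f_0)$ by imitation. It then charges each candidate only for the distance between its TD errors and those of the reference. If some set $\cF_\pi$ is empty, it returns an arbitrary policy.

\begin{algorithm}[t]
\caption{Anchored Pessimism}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} the data, the classes $\Pi,\cF,\cG$, and the initial distribution $d_0$
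\STATE {\bfseries Test:} for each $\pi\in\Pi$, form the set $\cF_\pi$ in Eq.~\eqref{eq:test}
\STATE {\bfseries Imitate:} compute $\pi_0$ by Eq.~\eqref{eq:rho}, pick any $f_0\in\cF_{\pi_0}$, and put $\xi_0=\xi_{\pi_0,f_0}$
\STATE {\bfseries Score:} $U(\pi)=\min_{f\in\cF_\pi}\bigl\{\widehat J(\pi,f)-2H\eps\,\|\xi_{\pi,f}-\xi_0\|_N\bigr\}$
\STATE {\bfseries Output:} $\hat\pi\in\arg\max_{\pi\in\Pi}U(\pi)$
\end{algorithmic}
\end{algorithm}

The analysis takes place on one concentration event $\cE$, which has probability at least $1-\delta$ and is defined in Appendix~\ref{app:event}. All proofs for this section are in Appendix~\ref{app:alg}.

\begin{lemma}[Suboptimality Decomposition]\label{lem:decomp}
Under Assumption~\ref{ass:real}, on $\cE$, every $\pi\in\Pi$ satisfies $Q^\pi\in\cF_\pi$ and
\[
J(\pi)-J(\hat\pi)\le H\max_{f\in\cF_\pi}\Bigl\{\bigl|(\EE_{d^\pi}-\EE_\mu)[e_{\pi,f}]\bigr|+4\eps\,\|\xi_{\pi,f}-\xi_0\|_\mu+36\eps^2\Bigr\}.
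\]
\end{lemma}

The noise of the reference does not appear in this bound. It remains to design tests and a reference for which $\|\xi_{\pi,f}-\xi_0\|_\mu\lesssim h_\pi+\eps$, with no factor of $H$.

\subsection{Weighted Bellman Tests}

For $f\in\cF$ and $f'\in\cG$, define the test function $w_{f,f'}=(f-f')/(3-(f')^2)$. We keep the critics whose TD errors show no significant positive correlation with any of these functions:
\begin{equation}\label{eq:test}
\cF_\pi=\Bigl\{f\in\cF:\ \hE[w_{f,f'}\,\xi_{\pi,f}]\le2\eps\,\|w_{f,f'}\,\xi_{\pi,f}\|_N+5\eps^2\ \text{ for all }f'\in\cG\Bigr\}.
\end{equation}
Choosing $f'$ close to $\cT^\pi f$ gives the usual control of the Bellman residual.

\begin{lemma}[Residual Bound]\label{lem:resid}
On $\cE$, $\|e_{\pi,f}\|_\mu\le14\eps+3\beta_\pi$ for all $\pi\in\Pi$ and $f\in\cF_\pi$.
\end{lemma}

\paragraph{The role of the denominator.}
We also need to control differences of TD errors, which include the randomness of the next state. For this we use the test with $f'=Q^\pi$. It is convenient to treat discounting as termination. Given a transition from $x=(s,a)\sim\nu$ and a policy $\pi$, let $x^+=(s',a')$ with $a'\sim\pi(\cdot|s')$ with probability $\gamma$, and let $x^+=\dagger$ otherwise. Call the law of $(x,r,s',x^+)$ $\PP_{\nu,\pi}$. For a function $\varphi$ on $\cS\times\cA$, write $\varphi=\varphi(x)$ and $\varphi^+=\varphi(x^+)$, with the convention $\varphi(\dagger)=0$.

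\begin{lemma}[Weighted Energy Inequality]\label{lem:energy}
Fix a policy $\pi$, and write $Q=Q^\pi$ and $\PP=\PP_{d^\pi,\pi}$. For any $g:\cS\times\cA\to\mathbb R$, let $w=g/(3-Q^2)$ and $K=\EE_\PP[w(g-g^+)]$. Then $K\ge0$, and
\[
\|g-g^+\|_\PP\le5\sqrt K,\qquad \|w\,(Q-r-Q^+)\|_\PP\le2\sqrt K .
\]
\end{lemma}

With $g=f-Q$, the quantity $K$ is the on-policy mean of the test statistic. The first inequality is a weighted version of the positivity that makes on-policy TD learning stable \citep{tsitsiklis,ollivier}. The denominator supplies the second inequality, which says that $K$ also bounds the noise in the test. The second moment of the statistic is thus at most a constant times its mean. This yields a fast rate, and the rate survives a small change of measure.

\begin{lemma}[Stability of TD Errors]\label{lem:stable}
Under Assumption~\ref{ass:real}, on $\cE$, for all $\pi,\pi'\in\Pi$ and $f\in\cF_{\pi'}$,
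\[
\|\xi_{\pi',f}-\xi_{\pi,Q^\pi}\|_\mu\lesssim h_\pi+D(d^\pi,\,d^\pi_\cS\pi')+\eps .
\]
\end{lemma}

This lemma needs neither completeness nor coverage of $\pi'$. The latter matters because errors compound along the trajectories of a cloned policy, so its occupancy may be far from $\mu$.

\subsection{Choosing the Reference by Imitation}

By Lemma~\ref{lem:stable}, the reference policy should be close in Hellinger distance to every well-covered comparator. The action distribution in the data need not belong to $\Pi$, so we use the $\rho$-estimator of \citet{baraud17} and \citet{baraud18}, which tolerates misspecification:
\begin{equation}\label{eq:rho}
\pi_0\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\hE[\psi_{\pi,\pi'}],\qquad
\psi_{\pi,\pi'}(s,a)=\frac{\sqrt{\pi'(a|s)}-\sqrt{\pi(a|s)}}{\sqrt{\pi'(a|s)}+\sqrt{\pi(a|s)}} .
\end{equation}
The next lemma follows from their oracle inequality. We include a short proof for completeness.

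\begin{lemma}[Reference Policy]\label{lem:rho}
On $\cE$, $D(d^\pi,\,d^\pi_\cS\pi_0)\lesssim h_\pi+\eps$ for every $\pi\in\Pi$.
\end{lemma}

\subsection{Guarantee and Comparison with Prior Rates}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumption~\ref{ass:real}, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies, simultaneously for all $\pi\in\Pi$,
\[
J(\pi)-J(\hat\pi)\lesssim\frac1{1-\gamma}\left(\min\Bigl\{h_\pi^2,\ \chi_\pi\Bigl(\sqrt{L/N}+\beta_\pi\Bigr)\Bigr\}+\frac LN\right).
\]
\end{theorem}

Only the comparator's completeness error enters, and its coefficient vanishes as the data becomes on-policy. Combining the theorem with Eq.~\eqref{eq:shifts}, and with Theorem~\ref{thm:lower} for $k=\lfloor\ell/\log8\rfloor$, gives the minimax rates.

\begin{corollary}[Minimax Rates]\label{cor:minimax}
Let $\gamma\ge1/2$, $C\ge1$ and $\ell\ge\log8$. Consider all classes with $\log(|\Pi||\cG|)\le\ell$, all realizable instances, and all comparators $\pi\in\Pi$ with $C_\pi\le C$. The smallest suboptimality that a learner can guarantee with probability $0.9$ is
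\begin{align*}
&\asymp\min\bigl\{1,\ H\sqrt{(C-1)\ell/N}+H\ell/N\bigr\}&&\text{with Bellman completeness,}\\
&\asymp\min\bigl\{1,\ H(C-1)+H\ell/N\bigr\}&&\text{without it.}
\end{align*}
Algorithm~\ref{alg:main} attains both rates without knowing $C$ or whether completeness holds.
\end{corollary}

\paragraph{Comparison with pessimism.}
Under completeness, Theorem~\ref{thm:main} improves the bound $H\sqrt{CL/N}$ of \citet{xie} by replacing $C$ with $C-1+L/N$. Their result also allows the smaller coefficient $\mathcal C_\pi=\max_{f\in\cF}\|e_{\pi,f}\|^2_{d^\pi}/\|e_{\pi,f}\|^2_\mu$. Our theorem likewise holds with $\chi_\pi$ replaced by $1+\sqrt{\mathcal C_\pi}$; see Appendix~\ref{app:main}.

\paragraph{Robust policy improvement.}
Suppose $\mu=d^{\pi_b}$ for some $\pi_b\in\Pi$. Then $h_{\pi_b}=0$, and realizability alone gives
\[
J(\hat\pi)\ge J(\pi_b)-O(HL/N),
\]
however stochastic or suboptimal $\pi_b$ is. The corresponding guarantees of \citet{cheng} and \citet{zhu} have error of order $1/\sqrt N$. For imitation without reward information, order $1/\sqrt N$ is unavoidable with stochastic experts \citep[Theorem~3.2]{foster24}.

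\section{Conclusion}

We determined the minimax rate of offline RL with general value and policy classes for every coverage coefficient, with and without Bellman completeness. One learner attains both rates. It corrects pessimistic estimates by their average TD error and compares them with a cloned reference, so that their common sampling noise cancels.

Our guarantees are statistical. Algorithm~\ref{alg:main} searches over the classes, and we do not give an oracle-efficient implementation. We also assume that $d_0$ is known. Finally, constant-factor tightness under completeness uses a separate backup class $\cG$. For $\cG=\cF$ the upper bound is unchanged, while our lower bound loses a logarithmic factor and allows a completeness error of $1/N$ (Appendix~\ref{app:single}).

\appendix

\section{Related Work}

The question we study is due to \citet{rashidinejad}. They prove the rate $\sqrt{|\cS|(C-1)/N}+|\cS|/N$, up to logarithms, for tabular contextual bandits. They also conjecture that value iteration with lower confidence bounds is adaptively optimal in tabular MDPs. That conjecture concerns a particular tabular algorithm, and we do not address it. On the imitation side, fast rates are known for behavior cloning \citep{rajaraman,foster24}, and for contextual bandits with a reward class and an optimal demonstrator \citep{joshi}.

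With general function approximation, the closest work is \citet{xie}, whose realizability and completeness conditions we adopt. \citet{cheng} introduce pessimism relative to the behavior policy, and \citet{zhu} combine it with importance weights. When $\mu$ is the occupancy of a policy, the population version of $\widehat J$ agrees with the relative objective of \citet{cheng} up to a constant. The finite-sample bounds in these papers contain a $1/\sqrt N$ term even at $C=1$. A recent preprint \citep{gaps} studies the horizon dependence under all-policy coverage.

Other work asks which representation conditions make offline RL possible at all. \citet{foster22} prove hardness without completeness, and \citet{liu} prove hardness under partial coverage when the class models only the optimal value function and its backups. Both take the coverage coefficient to be a constant, whereas Theorem~\ref{thm:lower}(b) tracks the error as $C$ approaches $1$. Our lower bounds concern independent transitions. Full trajectories can make learning easier \citep{tkachuk}.

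Several of our tools have earlier sources. Self-normalized tests of Bellman residuals appear in \citet{zanette}. \citet{rohatgi} apply the $\rho$-estimator to misspecified imitation learning. The identity behind Lemma~\ref{lem:energy} is a ground state representation, a standard device for proving Hardy inequalities \citep[see, e.g.,][]{frank}. We apply it to a non-reversible chain, with a weight built from the value function.

\section{Omitted Details for Section~\ref{sec:pess}}\label{app:pess}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Take $\gamma=0$, one state and two actions. Let $\Pi$ consist of the two deterministic policies, and let $\mu$ always play the first action. Put $\Delta=1/(16\sqrt N)$ and
\[
f_1=(\tfrac12,\ \tfrac12-\Delta),\qquad f_2=(\tfrac12-2\Delta,\ \tfrac12-\Delta).
\]
In instance $i$, rewards are Bernoulli with means $f_i$. Both instances are realizable and Bellman complete for $\cF=\{f_1,f_2\}$. In instance~1, the first action is optimal and has coverage coefficient $1$.

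The squared Hellinger distance between the laws of one sample is at most their $\chi^2$-divergence, which is $16\Delta^2$. By Lemma~\ref{lem:hell}, the laws of the two datasets are within total variation $\sqrt{16N\Delta^2}=1/4$. The event that $f_2$ belongs to both sets $\cF_\pi$ has probability at least $7/8$ in instance~2, and hence at least $5/8$ in instance~1. On this event the pessimistic values are $\frac12-2\Delta$ and $\frac12-\Delta$. The rule then selects the second action and loses $\Delta$.
\end{proof}

\section{Omitted Details for Section~\ref{sec:hard}}\label{app:hard}

\subsection{The Family of Instances}

The construction has parameters $p\in(0,1]$, $q\in[1-\gamma,1/2]$ and $\Delta\in(0,1/64]$. Define
\[
\zeta=\frac{\gamma q}{1-\gamma+\gamma q}\in[1/3,1],\qquad\text{so that}\qquad\zeta=\gamma(1-q)\zeta+\gamma q .
\]
Two further numbers $\kappa$ and $\Delta'$ are chosen to satisfy
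\begin{equation}\label{eq:balance}
(1-q)\,\zeta\,\bigl(\Delta'-\Delta+\kappa/2\bigr)=2q\Delta .
\end{equation}
In the \emph{complete version}, $\Delta'=\Delta$, which gives $\kappa\le24q\Delta\le1/4$. In the \emph{incomplete version}, $\kappa=0$, which gives $\Delta'\le7\Delta<1/4$.

\paragraph{States and rewards.}
There are three absorbing states $s_{\rm win},s_{\rm lose},s_{\rm idle}$. For each $j\in[k]$ there is a decision state $s_j$ with actions $a\in\{\pm1\}$. For each pair $(j,a)$ there are two states $u_{j,a}^\pm$ and a set $X_{j,a}$ of $2M$ states, where $M=16N^2$. Outside the decision states both actions have the same effect. There, $\mu$ and all policies in $\Pi$ play $+1$, and we omit the action from the notation.

The reward is $1-\gamma$ at $s_{\rm win}$, zero at $s_{\rm lose}$, and $(1-\gamma)/2$ everywhere else. The initial distribution puts mass $p/k$ on each $s_j$ and mass $1-p$ on $s_{\rm idle}$.

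\paragraph{Transitions.}
An instance is specified by $\theta\in\{\pm1\}^k$ and by hidden subsets $I_{j,a}\subset X_{j,a}$ of size $M$. Write $\sigma=a\theta_j$. To \emph{exit with bias $b$} means to move to $s_{\rm win}$ with probability $\frac12+b$ and to $s_{\rm lose}$ otherwise.
\begin{itemize}[leftmargin=*]
\item From $(s_j,a)$, move to a uniform state of $I_{j,a}$.
\item From a state of $I_{j,a}$, exit with bias $\sigma\Delta$ with probability $q$. Otherwise move to a uniform state of $I_{j,a}$.
\item From a state of $X_{j,a}\setminus I_{j,a}$, exit with bias $-\sigma\Delta$ with probability $q$. Otherwise move to $u_{j,a}^\pm$ with probability $\frac12\pm\sigma\kappa$.
\item From $u_{j,a}^\pm$, exit with bias $\pm\frac14+\sigma\Delta'$ with probability $q$. Otherwise stay.
\end{itemize}

\paragraph{Realizability.}
No transition enters a decision state, so all policies have the same action-value function $Q_\theta$. Call a value \emph{centered} after subtracting $\frac12$. At a non-absorbing state, the centered value is $\gamma$ times the expected centered value of the next state. An exit with bias $b$ has expected centered value $b$.

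The centered value is therefore $\sigma\zeta\Delta$ on $I_{j,a}$ and $\zeta(\pm\frac14+\sigma\Delta')$ at $u^\pm_{j,a}$. On $X_{j,a}\setminus I_{j,a}$, by Eq.~\eqref{eq:balance}, it is
\[
\gamma\sigma\bigl[(1-q)\zeta(\Delta'+\kappa/2)-q\Delta\bigr]=\gamma\sigma\bigl[(1-q)\zeta\Delta+q\Delta\bigr]=\sigma\zeta\Delta .
\]
At $(s_j,a)$ it is $\gamma\sigma\zeta\Delta$. Hence $Q_\theta$ does not depend on the hidden sets. Take $\cF=\{Q_\theta\}$ and $\Pi=\{\pi_\theta\}$, where $\pi_\theta(s_j)=\theta_j$. The policy $\pi^\star=\pi_\theta$ is optimal, and every policy $\hat\pi$ satisfies
\begin{equation}\label{eq:loss}
J(\pi^\star)-J(\hat\pi)=2\gamma\zeta\Delta p\,W\ge\frac{p\Delta}3W,\qquad W=\frac1k\sum_{j=1}^k\hat\pi(-\theta_j\mid s_j).
\end{equation}

\paragraph{Completeness.}
Consider the complete version. For $b,c\in[-\Delta,\Delta]^k$, let $f_{b,c}$ have the true values at the absorbing states. Let its centered values be $ab_j$ at $(s_j,a)$, $ac_j$ on $X_{j,a}$, and $\pm\zeta/4+ac_j$ at $u_{j,a}^\pm$. Then $Q_\theta=f_{\gamma\zeta\Delta\theta,\,\zeta\Delta\theta}$.

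Put $c'=\gamma(1-q)c+\gamma q\Delta\theta\in[-\Delta,\Delta]^k$. The centered backup of $f_{b,c}$ is $\gamma ac_j$ at $(s_j,a)$, $ac_j'$ on $I_{j,a}$, and $\pm\zeta/4+ac'_j$ at $u^\pm_{j,a}$. On $X_{j,a}\setminus I_{j,a}$ it is
\[
\gamma\bigl[(1-q)(ac_j+\sigma\kappa\zeta/2)-q\sigma\Delta\bigr]=ac_j',
\]
again by Eq.~\eqref{eq:balance}. So for every policy and every choice of hidden sets,
\begin{equation}\label{eq:closed}
\cT^\pi f_{b,c}=f_{\gamma c,\,c'} .
\end{equation}
The backup of $Q_{\theta'}$ in instance $\theta$ thus depends only on $(\theta,\theta')$. Let $\cG$ be the set of these backups. Then $\cF\subseteq\cG$, $|\cG|\le4^k$, and Bellman completeness holds. In the incomplete version, take $\cG=\cF$.

\paragraph{Occupancy.}
The optimal occupancy puts mass $(1-\gamma)p/k$ on each $(s_j,\theta_j)$. It spreads mass $\tau p/k$ uniformly over each $I_{j,\theta_j}$, where
\[
\tau=(1-\gamma)\sum_{t\ge1}\gamma^t(1-q)^{t-1}=\frac{(1-\gamma)\zeta}q\le\frac1{Hq}.
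\]
The remaining mass lies on the absorbing states, and its distribution there is the same for all instances.

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw $\theta$ and the hidden sets independently and uniformly. Let $\mathbb D_\theta$ be the law of the dataset given $\theta$, averaged over the hidden sets. Suppose that
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb D_\theta,\mathbb D_{\theta'})\le1/2\quad\text{whenever $\theta$ and $\theta'$ differ in one coordinate.}
\end{equation}
Pairing each $\theta$ with its $j$-th neighbor gives $\EE[\hat\pi(-\theta_j|s_j)]\ge(1-\frac12)/2$ for every learner. Thus $\EE[W]\ge1/4$. As $W\in[0,1]$, we get $\Pr(W\ge1/8)\ge1/7$. By Eq.~\eqref{eq:loss}, on some instance the learner loses at least $p\Delta/24$ with probability at least $1/7$. We verify Eq.~\eqref{eq:tv} for three choices of the parameters.

\paragraph{Expert data.}
Use the complete version with $q=1/2$, $\Delta=1/64$, $p=\min\{1,Hk/(6N)\}$ and $\mu=d^{\pi^\star}$, so that $C_{\pi^\star}=1$. Fix the hidden sets. Flipping $\theta_j$ changes the law of a sample only on transitions that start at $s_j$ or in $X_{j,1}\cup X_{j,-1}$. These have mass $(1-\gamma+\tau)p/k\le3p/(Hk)$. The total variation between the datasets is at most $3pN/(Hk)\le1/2$. The resulting lower bound is of order
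\begin{equation}\label{eq:lb1}
\min\{1,\ Hk/N\}.
\end{equation}

\paragraph{Masked data.}
For the other two choices, let $C>1$ and put
\[
\alpha=\min\{C-1,1\},\qquad p=\min\{1,\alpha H/8\},\qquad q=\frac{4p}{\alpha H}.
\]
If $p<1$ then $q=1/2$, and if $p=1$ then $4/H\le q\le1/2$. So $q$ is in the allowed range.

Define a measure $\nu$ as follows. It gives mass $(1-\gamma)p/k$ to every $(s_j,a)$ and mass $\tau p/(kM)$ to every state of every $X_{j,a}$. It agrees with $d^{\pi^\star}$ on the absorbing states and vanishes on the states $u^\pm_{j,a}$. Then $\nu\ge d^{\pi^\star}$ in every instance, and the total mass of $\nu$ is
\[
1+(1-\gamma)p+3\tau p\le1+\frac{4p}{Hq}=1+\alpha\le C .
\]
Let $\mu$ be $\nu/C$, with the missing mass added to $s_{\rm idle}$. This distribution is the same in all instances. It satisfies $C_{\pi^\star}\le C$ and $\mu(X_{j,1}\cup X_{j,-1})=4\tau p/(kC)\le\alpha/(kC)$.

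Define the \emph{type} of a transition by replacing each state of $X_{j,a}$ with the symbol $(j,a)$. The types of the samples are i.i.d.\ from a law $\bar P_\theta$ that does not depend on the hidden sets. Starting from the symbol $(j,a)$, the next entry is
\[
(j,a)\ \text{ w.p. }\tfrac{1-q}2,\qquad s_{\rm win},\,s_{\rm lose}\ \text{ w.p. }\tfrac q2\text{ each},\qquad u^\pm_{j,a}\ \text{ w.p. }\tfrac{1-q}2\bigl(\tfrac12\pm\sigma\kappa\bigr).
\]
The exit biases have cancelled, and $\bar P_\theta$ depends on $\theta$ only through the last probabilities. Bernoulli laws with means $\frac12\pm\kappa$ have squared Hellinger distance at most $8\kappa^2$. For neighbors $\theta,\theta'$ we obtain
\begin{equation}\label{eq:types}
D(\bar P_\theta,\bar P_{\theta'})^2\le\frac{4\kappa^2\alpha}{kC}.
\end{equation}

We next show that the state identities add almost no information. Generate the random hidden sets by fixing them and then relabeling each $X_{j,a}$ with a uniform permutation. The dataset contains at most $2N$ occurrences of states from these sets. Before relabeling, and given the types and the halves they belong to, these states are independent and uniform on sets of size $M$. They are therefore all distinct with probability at least $1-2N^2/M=7/8$. When they are distinct, relabeling gives them uniformly random distinct labels.

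Hence $\mathbb D_\theta$ is within total variation $1/8$ of the law that draws i.i.d.\ types from $\bar P_\theta$ and attaches uniformly random distinct labels. The labeling step does not depend on $\theta$. By Eq.~\eqref{eq:types} and Lemma~\ref{lem:hell},
\begin{equation}\label{eq:tv2}
\mathrm{TV}(\mathbb D_\theta,\mathbb D_{\theta'})\le\frac14+2\kappa\sqrt{\frac{\alpha N}{kC}} .
\end{equation}

\paragraph{Part (a).}
Use the complete version with
\[
\Delta=\min\Bigl\{\frac1{64},\ \frac H{800\,p}\sqrt{\frac{\alpha Ck}N}\Bigr\}.
\]
Since $\kappa\le24q\Delta=96p\Delta/(\alpha H)$, the last term in Eq.~\eqref{eq:tv2} is at most $192/800<1/4$. So Eq.~\eqref{eq:tv} holds. Because $\alpha C\ge C-1$, the loss is at least a constant times
\[
\min\bigl\{1,\ \alpha H,\ H\sqrt{(C-1)k/N}\bigr\}.
\]
Suppose $C-1\ge k/N$. The middle term can then be dropped: it is at least the third term if $C\le2$, and at least $1$ if $C>2$. Also $H\sqrt{(C-1)k/N}\ge Hk/N$, so (a) follows. If $C-1<k/N$, then (a) follows from Eq.~\eqref{eq:lb1}.

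\paragraph{Part (b).}
Use the incomplete version with $\Delta=1/64$. Now $\kappa=0$, so Eq.~\eqref{eq:tv} holds, and the loss is of order $p\asymp\min\{1,H(C-1)\}$. This proves (b) when $C-1\ge k/N$. Otherwise (b) follows from Eq.~\eqref{eq:lb1}. \qed

\subsection{A Single Value Class}\label{app:single}

By Eq.~\eqref{eq:closed}, the $2k$-dimensional class $\{f_{b,c}\}$ is closed under all Bellman operators of the complete version. Restrict each coordinate of $b$ and $c$ to the multiples of $1/N$ in $[-\Delta,\Delta]$, together with $\pm\zeta\Delta$ and $\pm\gamma\zeta\Delta$. The resulting class $\cF=\cG$ contains every $Q_\theta$ and has $\log|\cF|\le2k\log(N+5)$. Rounding the coordinates changes a function by at most $1/N$ everywhere, so $\beta_\pi\le1/N$. An error of this size changes Theorem~\ref{thm:main} by only a constant factor. Theorem~\ref{thm:lower}(a) therefore matches the upper bound for this single class up to a logarithmic factor.

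\section{Omitted Details for Section~\ref{sec:alg}}\label{app:alg}

\subsection{The Concentration Event}\label{app:event}

Let $\cX$ consist of all functions of the forms
\[
w_{f,f'}\,\xi_{\pi,f},\qquad\tfrac12(\xi_{\pi,f}-\xi_{\pi',\tilde f}),\qquad\psi_{\pi,\pi'},
\]
where $\pi,\pi'\in\Pi$, $f,\tilde f\in\cF$ and $f'\in\cG$. Since $|w_{f,f'}|\le1/2$ and $|\xi_{\pi,f}|\le1$, these functions take values in $[-1,1]$. Also $|\cX|\le3|\Pi|^2|\cG|^2$. Let $\cE$ be the event that every $X\in\cX$ satisfies
\begin{equation}\label{eq:c1}
|\hE X-\EE_\mu X|\le2\eps\|X\|_\mu+\eps^2,\qquad\bigl|\|X\|_N-\|X\|_\mu\bigr|\le2\eps .
\end{equation}
By Lemma~\ref{lem:bern} and a union bound, $\Pr(\cE)\ge1-4|\cX|e^{-L}\ge1-\delta$. Combining the two inequalities gives, on $\cE$,
\begin{equation}\label{eq:c2}
|\hE X-\EE_\mu X|\le2\eps\|X\|_N+5\eps^2 .
\end{equation}
If $f\in\cF_\pi$ and $f'\in\cG$, then Eqs.~\eqref{eq:test}, \eqref{eq:c2} and \eqref{eq:c1} yield
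\begin{equation}\label{eq:pass}
\EE_\mu[w_{f,f'}\,\xi_{\pi,f}]\le4\eps\|w_{f,f'}\,\xi_{\pi,f}\|_N+10\eps^2\le4\eps\|w_{f,f'}\,\xi_{\pi,f}\|_\mu+18\eps^2 .
\end{equation}
The event is uniform over the classes, so it also applies to the data-dependent choices $\pi_0$, $f_0$ and $\hat\pi$. We will use the fact that $t^2\le At+B^2$ implies $t\le A+B$ for $A,B\ge0$.

\subsection{Proof of Lemma~\ref{lem:decomp}}

The TD error of $Q^\pi$ has conditional mean zero. By Eq.~\eqref{eq:c2}, $Q^\pi$ passes every test, so $Q^\pi\in\cF_\pi$.

Let $Z=H(\EE_\mu-\hE)[\xi_0]$. Apply Eq.~\eqref{eq:c2} to $(\xi_{\pi,f}-\xi_0)/2$ and substitute into Eq.~\eqref{eq:split}. For every pair $(\pi,f)$ this gives
\[
\Bigl|\widehat J(\pi,f)-J(\pi)-Z-H(\EE_{d^\pi}-\EE_\mu)[e_{\pi,f}]\Bigr|\le2H\eps\|\xi_{\pi,f}-\xi_0\|_N+10H\eps^2 .
\]
For $\hat\pi$, take $f=Q^{\hat\pi}$, whose residual vanishes. We get $U(\hat\pi)\le J(\hat\pi)+Z+10H\eps^2$. For any $\pi$, the other side of the inequality gives
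\[
U(\pi)\ge J(\pi)+Z-H\max_{f\in\cF_\pi}\Bigl\{\bigl|(\EE_{d^\pi}-\EE_\mu)[e_{\pi,f}]\bigr|+4\eps\|\xi_{\pi,f}-\xi_0\|_N+10\eps^2\Bigr\}.
\]
Since $U(\hat\pi)\ge U(\pi)$, the term $Z$ cancels. Finally, Eq.~\eqref{eq:c1} gives $\|\xi_{\pi,f}-\xi_0\|_N\le\|\xi_{\pi,f}-\xi_0\|_\mu+4\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:resid}}

Choose $f'\in\cG$ with $\|f'-\cT^\pi f\|_\mu\le\beta_\pi$, and let $u=f-f'$. Then $e_{\pi,f}=u+(f'-\cT^\pi f)$. Since $2\le3-(f')^2\le3$,
\[
\EE_\mu[w_{f,f'}\,\xi_{\pi,f}]=\EE_\mu\Bigl[\frac{u\,e_{\pi,f}}{3-(f')^2}\Bigr]\ge\frac{\|u\|_\mu^2}3-\frac{\beta_\pi\|u\|_\mu}2,
\qquad\|w_{f,f'}\,\xi_{\pi,f}\|_\mu\le\frac{\|u\|_\mu}2 .
\]
Eq.~\eqref{eq:pass} gives $\|u\|_\mu^2\le(6\eps+\frac32\beta_\pi)\|u\|_\mu+54\eps^2$. Hence $\|u\|_\mu\le14\eps+\frac32\beta_\pi$, and $\|e_{\pi,f}\|_\mu\le\|u\|_\mu+\beta_\pi$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

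All expectations are under $\PP$. Let $y=3-Q^2\in[2,3]$ on $\cS\times\cA$, and recall that $y(\dagger)=0$. Then $g=wy$ and $g^+=w^+y^+$.

\paragraph{The drift of the weight.}
Let $m(x)=\EE[y-y^+\mid x]=3(1-\gamma)-Q^2+\EE[(Q^+)^2\mid x]$. The Bellman equation gives $Q-\EE[Q^+\mid x]=\EE[r\mid x]\in[0,1-\gamma]$. Therefore
\begin{equation}\label{eq:drift}
\EE[(Q-Q^+)^2\mid x]=\EE[(Q^+)^2\mid x]-Q^2+2Q\,\EE[r\mid x]\le m(x)-(1-\gamma).
\end{equation}
In particular, $m>0$.

\paragraph{The energy identity.}
Expanding both sides verifies the pointwise identity
\[
2w(g-g^+)=\bigl(w^2y-(w^+)^2y^+\bigr)+w^2(y-y^+)+y^+(w-w^+)^2 .
\]
The first term has nonnegative expectation, by Lemma~\ref{lem:flow} applied to $w^2y\ge0$. Thus
\[
2K\ge K_1+K_2,\qquad K_1=\EE[w^2m]\ge0,\qquad K_2=\EE[y^+(w-w^+)^2]\ge0 .
\]

\paragraph{The two bounds.}
If $x^+\ne\dagger$, then $(y-y^+)^2\le4(Q-Q^+)^2$. If $x^+=\dagger$, which has probability $1-\gamma$, then $(y-y^+)^2\le9$. By Eq.~\eqref{eq:drift}, $\EE[(y-y^+)^2\mid x]\le9m(x)$. Since $g-g^+=w(y-y^+)+y^+(w-w^+)$ and $y^+\le3$,
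\[
\|g-g^+\|_\PP\le3\sqrt{K_1}+\sqrt{3K_2}\le\sqrt{12(K_1+K_2)}\le5\sqrt K .
\]
Next, $(Q-r-Q^+)^2\le2(Q-Q^+)^2+2(1-\gamma)^2$. By Eq.~\eqref{eq:drift}, the right-hand side has conditional mean at most $2m(x)$. Hence $\|w(Q-r-Q^+)\|_\PP^2\le2K_1\le4K$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Write $Q=Q^\pi$, $g=f-Q$ and $w=w_{f,Q}$, and let $K$ be as in Lemma~\ref{lem:energy}. Put $\PP=\PP_{d^\pi,\pi}$, $\PP'=\PP_{\mu,\pi'}$ and $\eta=D(d^\pi,d^\pi_\cS\pi')$.

\paragraph{The two laws are close.}
Let $\varphi(s)=D(\pi(\cdot|s),\pi'(\cdot|s))^2$. By Lemma~\ref{lem:flow},
\begin{equation}\label{eq:eta}
D(\PP,\PP_{d^\pi,\pi'})^2=\gamma\,\EE_{d^\pi}[\varphi(s')]\le\EE_{d^\pi}[\varphi(s)]=\eta^2 .
\end{equation}
Also $D(\PP_{d^\pi,\pi'},\PP')=h_\pi$, because these laws differ only in the distribution of $x$. Hence $D(\PP,\PP')\le\omega$, where $\omega=h_\pi+\eta$.

\paragraph{The energy is small.}
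Consider $Y=w\,(f-r-f^+)$, which satisfies $|Y|\le1$. We have $f-r-f^+=(g-g^+)+(Q-r-Q^+)$, and under $\PP$ the last term has mean zero given $x$. Lemma~\ref{lem:energy} and $|w|\le1/2$ give
\[
\EE_\PP[Y]=K,\qquad\|Y\|_\PP\le\tfrac52\sqrt K+2\sqrt K\le5\sqrt K .
\]
Under $\PP'$, the conditional mean of $Y$ given $(x,r,s')$ is $w\,\xi_{\pi',f}$. Since $f\in\cF_{\pi'}$ and $Q\in\cG$, we may apply Eq.~\eqref{eq:pass}. Together with Jensen's inequality and Lemma~\ref{lem:hell}, it gives
\[
\EE_{\PP'}[Y]\le4\eps\|Y\|_{\PP'}+18\eps^2\le4\eps(5\sqrt K+\omega)+18\eps^2 .
\]
Changing measure once more by Lemma~\ref{lem:hell},
\[
K\le\EE_{\PP'}[Y]+2\omega\|Y\|_\PP+\omega^2\le(10\omega+20\eps)\sqrt K+(\omega+5\eps)^2 .
\]
Thus $\sqrt K\le11\omega+25\eps$.

\paragraph{The TD errors are close.}
Write
\[
\xi_{\pi',f}-\xi_{\pi,Q}=\bigl[g(x)-\gamma g(s',\pi')\bigr]+\gamma\bigl[Q(s',\pi)-Q(s',\pi')\bigr].
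\]
The first term is a conditional mean of $g-g^+$ under $\PP'$. As $|g-g^+|\le2$, its $\mu$-norm is at most $\|g-g^+\|_{\PP'}\le5\sqrt K+2\omega$.

The second term is bounded in absolute value by $1$, and also by $\gamma\sqrt{\varphi(s')}$, since total variation is at most $D$. By Eq.~\eqref{eq:eta}, its $d^\pi$-norm is at most $\eta$. By Lemma~\ref{lem:hell}, its $\mu$-norm is at most $\eta+h_\pi=\omega$. The sum of the two norms is at most $5\sqrt K+3\omega\lesssim\omega+\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:rho}}

Let $t_\pi=D(\mu,\mu_\cS\pi)$. Fix $\pi,\pi'$ and abbreviate $\psi=\psi_{\pi,\pi'}$. Define vectors indexed by $(s,a)$:
\[
c=\sqrt\mu,\qquad u=\sqrt{\mu_\cS\pi},\qquad v=\sqrt{\mu_\cS\pi'},\qquad z=(u+v)/2 .
\]
Coordinatewise, $z\psi=(v-u)/2$, so $\sum z^2\psi=\sum(v^2-u^2)/4=0$. Expanding $c^2$ around $z$ and using $|\psi|\le1$,
\[
\EE_\mu[\psi]=\langle c-z,\,v-u\rangle+\sum(c-z)^2\psi\le\frac{t_\pi^2-t_{\pi'}^2}2+\frac{(t_\pi+t_{\pi'})^2}4\le\frac32t_\pi^2-\frac16t_{\pi'}^2 .
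\]
Moreover, $|c\psi|\le|v-u|/2+|c-z|$. The parallelogram law gives
\[
\|\psi\|_\mu^2\le\tfrac12\|v-u\|_2^2+2\|c-z\|_2^2=t_\pi^2+t_{\pi'}^2 .
\]
By Eq.~\eqref{eq:c1} and $2\eps\|\psi\|_\mu\le\|\psi\|_\mu^2/12+12\eps^2$,
\[
\hE[\psi_{\pi,\pi'}]\le2t_\pi^2-\tfrac1{12}t_{\pi'}^2+13\eps^2\qquad\text{for all }\pi,\pi'\in\Pi .
\]
Since $\psi_{\pi_0,\pi}=-\psi_{\pi,\pi_0}$, the definition of $\pi_0$ gives
\[
\tfrac1{12}t_{\pi_0}^2-2t_\pi^2-13\eps^2\le\hE[\psi_{\pi_0,\pi}]\le\max_{\pi'}\hE[\psi_{\pi,\pi'}]\le2t_\pi^2+13\eps^2 .
\]
Hence $t_{\pi_0}\lesssim t_\pi+\eps$. Finally, $D(d^\pi_\cS,\mu_\cS)\le h_\pi$. The triangle inequality gives $t_\pi\le2h_\pi$ and
\[
D(d^\pi,d^\pi_\cS\pi_0)\le D(d^\pi,\mu)+t_{\pi_0}+D(\mu_\cS\pi_0,\,d^\pi_\cS\pi_0)\le2h_\pi+t_{\pi_0}\lesssim h_\pi+\eps .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Work on $\cE$, and fix $\pi\in\Pi$ and $f\in\cF_\pi$. Apply Lemma~\ref{lem:stable} first to the pair $(\pi,f)$, and then to the pair $(\pi_0,f_0)$ together with Lemma~\ref{lem:rho}. This gives
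\begin{equation}\label{eq:close}
\|\xi_{\pi,f}-\xi_{\pi,Q^\pi}\|_\mu\lesssim h_\pi+\eps,\qquad\|\xi_0-\xi_{\pi,Q^\pi}\|_\mu\lesssim h_\pi+\eps .
\end{equation}
By the triangle inequality and Lemma~\ref{lem:decomp},
\begin{equation}\label{eq:final}
J(\pi)-J(\hat\pi)\lesssim H\Bigl(\max_{f\in\cF_\pi}\bigl|(\EE_{d^\pi}-\EE_\mu)[e_{\pi,f}]\bigr|+\eps h_\pi+\eps^2\Bigr).
\end{equation}
We bound the transfer error in two ways.

First, $e_{\pi,f}$ is the conditional mean of $\xi_{\pi,f}-\xi_{\pi,Q^\pi}$. By Eq.~\eqref{eq:close}, $\|e_{\pi,f}\|_\mu\lesssim h_\pi+\eps$. Since $|e_{\pi,f}|\le1$, Lemma~\ref{lem:hell} gives
\[
\bigl|(\EE_{d^\pi}-\EE_\mu)[e_{\pi,f}]\bigr|\le2h_\pi\|e_{\pi,f}\|_\mu+h_\pi^2\lesssim h_\pi^2+\eps^2 .
\]
Substituting into Eq.~\eqref{eq:final} gives $J(\pi)-J(\hat\pi)\lesssim H(h_\pi^2+\eps^2)$.

Second, if $\chi_\pi<\infty$, then Cauchy--Schwarz and Lemma~\ref{lem:resid} give
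\[
\bigl|(\EE_{d^\pi}-\EE_\mu)[e_{\pi,f}]\bigr|\le\chi_\pi\|e_{\pi,f}\|_\mu\lesssim\chi_\pi(\eps+\beta_\pi).
\]
As $h_\pi\le\chi_\pi$, Eq.~\eqref{eq:final} gives $J(\pi)-J(\hat\pi)\lesssim H(\chi_\pi(\eps+\beta_\pi)+\eps^2)$. Taking the smaller of the two bounds proves the theorem. \qed

\paragraph{Class-dependent coverage.}
We also have $|(\EE_{d^\pi}-\EE_\mu)[e_{\pi,f}]|\le(1+\sqrt{\mathcal C_\pi})\|e_{\pi,f}\|_\mu$ and $h_\pi\le\sqrt2$. Substituting these into Eq.~\eqref{eq:final} shows that $\chi_\pi$ may be replaced by $1+\sqrt{\mathcal C_\pi}$.

\section{Technical Lemmas}

\begin{lemma}[Flow Identity]\label{lem:flow}
For any policy $\pi$ and any $\varphi:\cS\times\cA\to\mathbb R$,
\[
\EE_{d^\pi}[\varphi(s,a)-\gamma\varphi(s',\pi)]=(1-\gamma)\,\EE_{s\sim d_0}[\varphi(s,\pi)].
\]
In particular, $J_f(\pi)-J(\pi)=H\,\EE_{d^\pi}[e_{\pi,f}]$.
\end{lemma}
\begin{proof}
The left-hand side is $(1-\gamma)\sum_{t\ge0}\EE_\pi[\gamma^t\varphi(s_t,a_t)-\gamma^{t+1}\varphi(s_{t+1},a_{t+1})]$, which telescopes. For the second claim, take $\varphi=f$ and use $J(\pi)=H\,\EE_{d^\pi}[r]$.
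\end{proof}

\begin{lemma}[Change of Measure]\label{lem:hell}
Let $p,q$ be probability distributions and $|Y|\le B$. Then
\[
\|Y\|_p\le\|Y\|_q+B\,D(p,q),\qquad|\EE_pY-\EE_qY|\le2D(p,q)\|Y\|_q+B\,D(p,q)^2 .
\]
Moreover, $\mathrm{TV}(p,q)\le D(p,q)$ and $D(p^{\otimes N},q^{\otimes N})^2\le N\,D(p,q)^2$.
\end{lemma}
\begin{proof}
The first bound is the triangle inequality for $Y\sqrt p=Y\sqrt q+Y(\sqrt p-\sqrt q)$. The second follows from $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and Cauchy--Schwarz. The third follows from $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ and Cauchy--Schwarz. The last holds because $1-D^2/2$ is multiplicative over products.
\end{proof}

\begin{lemma}[Concentration of Means and Norms]\label{lem:bern}
Let $X$ be a fixed function of a transition with $|X|\le1$, and let $\eps=\sqrt{L/N}$. Both inequalities in Eq.~\eqref{eq:c1} hold with probability at least $1-4e^{-L}$.
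\end{lemma}
\begin{proof}
Bernstein's inequality \citep[Theorem~2.10]{blm} gives $|\hE X-\EE_\mu X|\le\sqrt2\,\eps\|X\|_\mu+\eps^2$ with probability at least $1-2e^{-L}$. Apply it to $X$ and to $X^2$, and write $t=\|X\|_\mu\ge\|X^2\|_\mu$. The first application gives the first inequality. The second gives $|\|X\|_N^2-t^2|\le\sqrt2\,\eps t+\eps^2$, so $\|X\|_N\le t+\eps$. If $t\ge2\eps$, then $t^2-\sqrt2\,\eps t-\eps^2\ge(t-2\eps)^2$, so $\|X\|_N\ge t-2\eps$. If $t<2\eps$, this last bound is trivial.
\end{proof}

\end{document}
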